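\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\st}{\le_{\mathrm{st}}}
\onecolumn

\begin{document}
\title{On the Ordering of Discrete Age of Information by System Size at Equal Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we compare the age of information (AoI) of single-source, first-come first-served status updating systems of different sizes, with Bernoulli arrivals and i.i.d.\ service times. At a common arrival rate, the AoI is not monotone in the size. We prove that it is monotone when the systems have the same throughput. For every service distribution with finite second moment, other than the constant one slot, the average AoI is strictly increasing in the size. For log-concave service distributions, which include geometric and deterministic service, the stationary AoI is stochastically increasing in the size. This stronger statement can fail without log-concavity. It follows that size 1 and size $\infty$ bound all other sizes, and that a larger buffer never lowers the average AoI once the arrival rate is optimized. The non-strict orderings also hold for the $M/G/1/c$ queue.
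\end{abstract}

\section{Introduction}

Age of information (AoI) measures how old the newest packet held by a receiver is. Its queueing analysis began with \cite{KYG}, and a survey is given in \cite{Survey}. A basic design question is how many packets the transmitter should store. The average AoI of the $M/M/1/1$ and $M/M/1/2$ queues was obtained in \cite{Costa}, AoI distributions for infinite size systems were derived in \cite{Inoue}, and the effect of buffer size was studied together with deadlines and replacement in \cite{Kam}. These works support the rule of thumb that buffers should be small. In \cite{KKZ}, Kesidis, Konstantopoulos and Zazanis conjectured that, under Poisson arrivals, systems with three or more places have stochastically larger AoI than systems with one or two.

For discrete time, the infinite size system was analyzed in \cite{TTM,Kosta}, and the size 1 system in \cite{ZX1}. In \cite{ZX}, Zhang and Xu solved the $Ber/Geo/1/\infty$ system with a two-dimensional age process. They also asserted, without proof, that sizes 1 and $\infty$ are the two boundaries for the mean and the distribution of AoI at every other size. Recently, Cao \cite{Cao} gave an exact recursion for the AoI distribution of the slotted $G/G/1/c$ queue and used it to select the size for a given source. His results show that small buffers are not best in general: for geometric inputs below saturation, the size that minimizes the probability of exceeding an age threshold grows linearly with the threshold. The boundary assertion of \cite{ZX} also fails at a common arrival rate, as we show in Section \ref{sec4}.

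In this paper, we prove that the expected order holds when systems are compared at equal \emph{throughput}, that is, when they deliver the same number of packets per slot. Let $\Delta_c(\theta)$ be the stationary AoI of the $Ber/G/1/c$ system with throughput $\theta$, and let $\overline{\Delta}_c(\theta)$ be its mean. Theorem \ref{thm1} shows that
\begin{equation}\label{intro1}
\overline{\Delta}_1(\theta)<\overline{\Delta}_2(\theta)<\overline{\Delta}_3(\theta)<\cdots<\overline{\Delta}_\infty(\theta)
\end{equation}
for every feasible $\theta$ and every service distribution with finite second moment, other than the constant one slot. For log-concave service distributions, Theorem \ref{thm2} gives the stochastic order
\begin{equation}\label{intro2}
\Delta_1(\theta)\st\Delta_2(\theta)\st\Delta_3(\theta)\st\cdots\st\Delta_\infty(\theta).
\end{equation}
Thus the boundary assertion of \cite{ZX} is true at equal throughput. Passing to continuous time gives an equal-throughput counterpart of the conjecture of \cite{KKZ} for blocking systems with log-concave service. To our knowledge, neither ordering was known.

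The comparison is not a sample path one. A smaller system needs a faster source, and although it holds less work, it refuses fresh packets more often. The proofs use the equality of throughputs to balance these effects. We rely on three known ideas: the forward description of AoI, which appears in \cite[Sec.~V-A]{Cao}; the proportionality of finite and infinite buffer distributions below the capacity \cite{Takagi}; and monotone coupling of finite queues \cite{Sonderman}. The versions we need are proved below.

The remaining sections are arranged as follows. Section \ref{sec2} describes the model. Section \ref{sec3} proves (\ref{intro1}) and (\ref{intro2}). Section \ref{sec4} gives numerical values, two counterexamples and the continuous time result. Section \ref{sec5} concludes the paper.

\section{System Model and Problem Formulation}\label{sec2}

At the beginning of each slot, the source generates a packet with probability $p\in(0,1)$, independently of everything else. We write $q=1-p$ and $\lambda=p/q$. The system has size $c\in\{1,2,\dots,\infty\}$, which counts the packet in service. A packet that finds $c$ packets is discarded. The others are served in order of arrival, without preemption. A packet that finds the system empty starts service in its own slot, and deliveries occur at the ends of slots.

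Service times are independent copies of a positive integer random variable $S$ with mean $m<\infty$. We assume $\Pr\{S=1\}<1$, since otherwise no packet waits and the size is irrelevant. When $c=\infty$ we also assume $mp<1$. Let
\begin{equation*}
f(s)=\Pr\{S=s\},\qquad \bar F(r)=\Pr\{S>r\},\qquad a=\E q^S,\qquad T_j=S_1+\dots+S_j,
\end{equation*}
where the $S_i$ are independent copies of $S$ and $T_0=0$. In Bernoulli($p$) trials, $\Bin(n,p)$ denotes the number of successes in $n$ trials. The index of the $i$th success is $\Gamma_i$, with $\Gamma_0=0$.

If the last delivered packet was generated in slot $j$, the AoI at the end of slot $x$ is $x-j+1$. This is the convention of \cite{ZX}. The system regenerates at idle slots, and we always consider its stationary version. The \emph{throughput} $\theta$ is the mean number of deliveries per slot. We show below that, for every size $c$ and every $\theta\in(0,1/m)$, exactly one arrival probability $p_c(\theta)$ gives throughput $\theta$. The problem is to compare the resulting ages $\Delta_c(\theta)$ as $c$ varies. We write $Y\st Y'$ if $\Pr\{Y>x\}\le\Pr\{Y'>x\}$ for all $x$.

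We call $S$ \emph{log-concave} if its support is an interval of integers and $f(s)^2\ge f(s-1)f(s+1)$ for all $s$. Examples are the deterministic, geometric, negative binomial and uniform distributions. We use two standard consequences:
\begin{align}
f(i)f(j+r)&\le f(i+r)f(j) &&(i\le j,\ r\ge0),\label{LC}\\
\bar F(i+j)&\le \bar F(i)\bar F(j) &&(i,j\ge0).\label{NBU}
\end{align}

\section{AoI of Status Updating Systems with Equal Throughput}\label{sec3}

As observed in \cite{ZX}, following the AoI of a lossy system slot by slot involves the age of each stored packet. For the stationary distribution, however, a two-dimensional state is enough if we look forward in time.

Let $N$ be the number of packets present during slot 0. Let $R$ be the number of further slots needed by the packet in service, with $R=0$ if $N=0$. Define
\begin{equation*}
V=R+T_{(N-1)^+},\qquad B=R\cdot\mathbf 1\{N=c\}.
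\end{equation*}
Then $V$ is the work left at the end of slot 0, and $B$ is the number of following slots in which arrivals are refused. We call the state \emph{open} if $B=0$.

\begin{Lemma}\label{lem1}
Let $\Pr\{X\ge j\}=q^j$ for $j\ge0$, and let $X$, $S$, $(S_i)$ and $(N,R)$ be independent. The stationary AoI is distributed as $M+S$, where $M=\max\{V,B+X\}$. In particular,
\begin{equation}\label{meanM}
\E M=\E V+\lambda^{-1}\E q^{V-B}.
\end{equation}
\end{Lemma}

\begin{IEEEproof}
The AoI at the end of slot $x$ is at most $x$ exactly when the first packet admitted after slot 0 has been delivered by then. This packet is admitted in slot $B+X+1$, starts service in slot $M+1$, and is delivered at the end of slot $M+S$. Stationarity gives the first claim. For (\ref{meanM}), use $M=V+(X-(V-B))^+$ and $\E(X-y)^+=q^y/\lambda$ for integers $y\ge0$.
\end{IEEEproof}

Each service longer than $r$ contains exactly one slot with $R=r$. Hence $\Pr\{N\ge1,R=r\}=\theta\bar F(r)$ and $\Pr\{N=0\}=1-m\theta$. Put
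\begin{equation*}
Z=\frac{1}{1-m\theta},\qquad \Lambda=Z\theta,
\end{equation*}
and call $Z$ times the probability of an event its \emph{weight}. The idle state has weight 1, and $\{N\ge1,R=r\}$ has weight $\Lambda\bar F(r)$. \emph{Systems with equal throughput share all these weights.}

Let $g(r)$ be the weight of $\{N=c,R=r\}$, with $g=0$ if $c=\infty$. Let $k(r)=\Lambda\bar F(r)-g(r)$, and let $O$ be the weight of the open states. An open state is followed by an admission with probability $p$, so
\begin{equation}\label{open}
O=1+\Lambda+\sum\nolimits_{r\ge1}k(r),\qquad pO=\Lambda .
\end{equation}
For $0\le n<c$, let $h_n(r;p)$ be the weight of $\{1\le N\le n,R=r\}$.

\begin{Lemma}\label{lem2}
Let $\zeta=q+pz$, $C_r(\zeta)=\sum_{e\ge0}f(e+r+1)\zeta^e$ and $A(z)=\E\zeta^S=\zeta C_0(\zeta)$. For $1\le n<c$,
\begin{equation}\label{hgf}
h_n(r;p)=[z^{n-1}]\ \frac{p\,C_r(\zeta)}{A(z)-z},
\end{equation}
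where $[z^i]$ extracts the coefficient of $z^i$. In particular, $h_n(r;p)$ does not depend on $c$.
\end{Lemma}

\begin{IEEEproof}
Let $K$ be the number of waiting packets in the first slot of a service, and let $u_j$ be the weight of first slots with $K=j$. Let $L$ be the number of packets present in the slot that follows a delivery. For $j\le c-2$, we have $L\le j$ exactly when $K+\Bin(S,p)\le j$ for the service just completed.

Deliveries with $L=0$ have weight $p$, because they balance the exits from the idle state. A service starts either after a delivery with $L\ge1$, in which case $K=L-1$, or after an idle slot. The second case has weight $p$ and gives $K=0$. Therefore
\begin{equation*}
\sum\nolimits_{i\le j}u_i\Pr\{\Bin(S,p)\le j-i\}=\sum\nolimits_{i<j}u_i+p\,\mathbf 1\{j=0\}\qquad(0\le j\le c-2).
\end{equation*}
This triangular system has the unique solution $u_j=[z^j]\,p(1-z)/(A(z)-z)$. Splitting according to the number $e$ of slots since the first slot of the current service gives
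\begin{equation*}
h_n(r;p)=\sum\nolimits_{j<n}u_j\sum\nolimits_{e\ge0}f(e+r+1)\Pr\{\Bin(e,p)\le n-1-j\},
\end{equation*}
which is (\ref{hgf}).
\end{IEEEproof}

\begin{Lemma}\label{lem3}
(a) For every bounded, nonnegative, nondecreasing function $w$, the sum $\sum_{r\ge0}w(r)h_n(r;p)$ is continuous and nondecreasing in $p$.

(b) If $S$ is log-concave, each $h_n(r;p)$ is nondecreasing in $p$.
\end{Lemma}

\begin{IEEEproof}
We have
\begin{equation}\label{factor}
A(z)-z=(1-z)\Big(1-\sum\nolimits_{i\ge0}\Pr\{\Bin(S,p)>i\}z^i\Big).
\end{equation}
Expanding the reciprocal of the second factor as a geometric series shows that the coefficients of $1/(A(z)-z)$ are nonnegative, continuous and nondecreasing in $p$. Since $p\Pr\{\Bin(e,p)=i\}=\Pr\{\Gamma_{i+1}=e+1\}$,
\begin{equation*}
[z^i]\ p\sum\nolimits_r w(r)C_r(\zeta)=\E[w(S-\Gamma_{i+1});\,\Gamma_{i+1}\le S].
\end{equation*}
These coefficients have the same three properties, because $\Gamma_{i+1}$ decreases stochastically with $p$. This proves (a).

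For (b), use $\partial\zeta/\partial p=-(1-z)$ and write a dot for $d/d\zeta$. Then
\begin{equation*}
\frac{\partial}{\partial p}\,\frac{C_r}{A(z)-z}=\frac{1-z}{(A(z)-z)^2}\Big\{C_rC_0+z\dot C_r+\zeta\big(C_r\dot C_0-\dot C_rC_0\big)\Big\}.
\end{equation*}
The first factor has nonnegative coefficients by (\ref{factor}). So does the second, because
\begin{equation*}
C_r\dot C_0-\dot C_rC_0=\sum_{0\le i<j}(j-i)\big[f(i+r+1)f(j+1)-f(j+r+1)f(i+1)\big]\zeta^{i+j-1}
\end{equation*}
and every bracket is nonnegative by (\ref{LC}).
\end{IEEEproof}

For finite $c$ we have $k=h_{c-1}$, and (\ref{open}) becomes
\begin{equation}\label{thr}
\frac{\theta}{1-m\theta}=\Lambda=\lambda\Big(1+\sum\nolimits_{r\ge1}h_{c-1}(r;p)\Big).
\end{equation}
By Lemma \ref{lem3}(a), the right side increases continuously and strictly from 0 to $\infty$ as $p$ runs over $(0,1)$. Hence $p_c(\theta)$ exists and is unique. The right side is also strictly increasing in $c$, since $\Pr\{S>1\}>0$ implies that every level is visited with $R\ge1$. A finite system loses packets, while $p_\infty(\theta)=\theta$. Thus
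\begin{equation*}
p_1(\theta)>p_2(\theta)>\cdots>p_\infty(\theta)=\theta .
\end{equation*}

From now on, fix $\theta$ and two sizes $c<d\le\infty$. \emph{Primed quantities refer to the smaller system, of size $c$, and unprimed quantities to the larger system, of size $d$.} In particular, $p'=p_c(\theta)>p=p_d(\theta)$.

\begin{Lemma}\label{lem4}
(a) There are random variables $U'\st U$ with values in $\{0,1,\dots,\infty\}$, independent of $S$, such that $g'(r)=\Lambda\Pr\{S>U'+r\}$ and $g(r)=\Lambda\Pr\{S>U+r\}$. Consequently,
\begin{equation}\label{bdef}
b(r):=g'(r)-g(r)=\sum\nolimits_{e\ge0}\delta(e)f(e+r+1)\quad\text{with }\delta(e)\ge0,
\end{equation}
and
\begin{equation}\label{beta}
\beta:=\sum\nolimits_{r\ge1}b(r)=O-O'=\Lambda\Big(\frac1p-\frac1{p'}\Big).
\end{equation}

(b) Conditionally on $B'=0$, we have $V'\st T_{c-1}$. Unconditionally, $V'-B'\st T_{c-1}$.
\end{Lemma}

\begin{IEEEproof}
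(a) If $d=\infty$, take $U=\infty$. Otherwise, let $J$ be the number of free places in the first slot of a service. From one service to the next,
\begin{equation}\label{Jchain}
J\longmapsto\min\big\{(J-\Bin(S-1,p))^++1-\xi,\ d-1\big\},
\end{equation}
where $\xi$ is an independent Bernoulli($p$) variable. This chain has a unique stationary law, since $d-1$ is reachable from every state. The map is nondecreasing in $J$ and $d$, and nonincreasing in the numbers of arrivals. Coupling the two chains therefore gives $J'\st J$.

The system becomes full $U=\Gamma_J$ slots after the first slot of the service, provided that the service lasts that long. This gives the formula for $g$, and the same argument gives the formula for $g'$. Since $J'\st J$ and $p'>p$, we have $U'\st U$. Equation (\ref{bdef}) holds with $\delta(e)=\Lambda(\Pr\{U'\le e\}-\Pr\{U\le e\})$, and (\ref{beta}) follows from (\ref{open}).

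(b) An arrival is independent of the preceding state. So the law of $V'$ given $B'=0$ is the law of the waiting time of an admitted packet. This waiting time is at most the total service time of the $c-1$ previously admitted packets, and these service times are i.i.d. When $B'>0$, we have $V'-B'=T_{c-1}$.
\end{IEEEproof}

We can now order the average ages.

\begin{Theorem}\label{thm1}
Assume $\E S^2<\infty$ and $\Pr\{S=1\}<1$. For every $\theta\in(0,1/m)$ and $1\le c<d\le\infty$,
\begin{equation}\label{gap}
\overline{\Delta}_d(\theta)-\overline{\Delta}_c(\theta)\ \ge\ \Big(1-\frac{p_d(\theta)}{p_c(\theta)}\Big)\Big(\E\big[(1-p_d(\theta))^S\big]\Big)^{c-1}>0 .
\end{equation}
\end{Theorem}

\begin{IEEEproof}
We compare both systems with $M^\circ=\max\{V',B'+X\}$, which combines the state of the smaller system with the slower source of the larger one. Define
\begin{align*}
v_n(r)&=r+(n-1)m+q^ra^{n-1}/\lambda,\\
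w_n(r)&=v_{n+1}(r)-v_n(r)=m-q^ra^{n-1}(1-a)/\lambda,\\
\omega(r)&=(1-q^r)a^{c-1}/\lambda .
\end{align*}
Since $1-a\le pm$, each $w_n$ is bounded, nonnegative and nondecreasing in $r$.

As in (\ref{meanM}), the mean of $M$ given $(N,R)=(n,r)$ is $1/\lambda$ for $n=0$, and $v_n(r)$ for $1\le n<d$. For $n=d$ it is
\begin{equation*}
r+v_d(0)\ge r+v_c(0)=v_c(r)+\omega(r).
\end{equation*}
Use $v_n\ge v_c$ for $n\ge c$, and $v_n=v_c-\sum_{j=n}^{c-1}w_j$ for $n<c$. Summing over the states gives
\begin{equation*}
Z\,\E M\ge\frac1\lambda+\sum_{r\ge0}\Big\{\Lambda\bar F(r)v_c(r)-\sum_{n=1}^{c-1}w_n(r)h_n(r;p)+g(r)\omega(r)\Big\}.
\end{equation*}
The same expression, with $h_n(r;p')$ and $g'$ in place of $h_n(r;p)$ and $g$, equals $Z\,\E M^\circ$. By Lemma \ref{lem3}(a) and Lemma \ref{lem4}(a),
\begin{equation}\label{loss}
\E M-\E M^\circ\ge-\frac1Z\sum_{r\ge1}b(r)\omega(r)\ge-\frac{\theta}{\lambda}\Big(\frac1p-\frac1{p'}\Big)a^{c-1}.
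\end{equation}

Next, let $Y=V'-B'$. Since $q'<q$ and $1/\lambda-1/\lambda'=1/p-1/p'$, equation (\ref{meanM}) and Lemma \ref{lem4}(b) give
\begin{equation}\label{gain}
\E M^\circ-\E M'=\E\Big[\frac{q^Y}{\lambda}-\frac{(q')^Y}{\lambda'}\Big]\ge\Big(\frac1p-\frac1{p'}\Big)\E q^Y\ge\Big(\frac1p-\frac1{p'}\Big)a^{c-1}.
\end{equation}
Finally, $\theta\le p$ implies $1-\theta/\lambda\ge p$. Adding (\ref{loss}) and (\ref{gain}) proves (\ref{gap}).
\end{IEEEproof}

For the whole distribution, the loss from refusing packets has to be covered at each age threshold separately. We do this by moving continuously from one system to the other while keeping the admission rate fixed.

\begin{Theorem}\label{thm2}
Assume that $S$ is log-concave and $\Pr\{S=1\}<1$. For every $\theta\in(0,1/m)$ and $1\le c<d\le\infty$,
\begin{equation*}
\Pr\{\Delta_c(\theta)>x\}\le\Pr\{\Delta_d(\theta)>x\}\qquad\text{for all }x .
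\end{equation*}
\end{Theorem}

\begin{IEEEproof}
By Lemma \ref{lem1}, it is enough to prove $M'\st M$. Each of $b$, $k$ and $k'$ has the form $\psi(r)=\sum_e\delta(e)f(e+r+1)$ for some $\delta\ge0$. For $k$, take $\delta(e)=\Lambda\Pr\{U>e\}$, and similarly for $k'$. Hence (\ref{NBU}) gives
\begin{equation}\label{tail}
\sum\nolimits_{r>s}\psi(r)\le\bar F(s)\sum\nolimits_{r\ge1}\psi(r)\qquad(s\ge0).
\end{equation}
By Lemma \ref{lem4}(a) and (\ref{NBU}), both $g$ and $g'$ satisfy
\begin{equation}\label{gsub}
g(s+j)\le g(s)\bar F(j)\qquad(s,j\ge0).
\end{equation}

\emph{Step 1: the case $c=1$.} Here $M'=B'+X'$, while $M\ge B+X$. Define
\begin{equation*}
\ell(y)=Z\Pr\{B+X\ge y\}-\Lambda\sum\nolimits_{r\ge y}\bar F(r),
\end{equation*}
and define $\ell'$ likewise. Then $\ell(0)=\ell'(0)=1$, and we need $\ell\ge\ell'$. The event $\{B\le y\le B+X\}$ has weight $\ell(y)+\Lambda\bar F(y)+\sum_{r>y}k(r)$. Given this event, $B+X=y$ with probability $p$. Therefore
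\begin{equation*}
\ell(y+1)=q\ell(y)+q\Lambda\bar F(y)-p\sum\nolimits_{r>y}k(r)\ \ge\ q\ell(y)+p\bar F(y),
\end{equation*}
where we used (\ref{tail}) and the identity $p\sum_{r\ge1}k(r)=q\Lambda-p$ from (\ref{open}).

For size 1 we have $k'=0$ and $q'\Lambda=p'$, so $\ell'(y+1)=q'\ell'(y)+p'\bar F(y)$. By induction, $\ell'\ge\bar F$. Since $p'>p$, it follows that $\ell'(y+1)\le q\ell'(y)+p\bar F(y)$. A second induction gives $\ell\ge\ell'$.

\emph{Step 2: coupling for $c\ge2$.} Let the two systems be idle together and have the same $R$. Given that they are busy and $R=r$, generate $N'$ and $N$ as quantiles of one uniform variable. Lemma \ref{lem3}(b) gives $N'\le N$. Since $g\le g'$, the event $N=d$ implies $N'=c$. Using common service times gives $V'\le V$, and so
\begin{equation*}
\Pr\{M\le x\}\le\Pr\{V'\le x,\ B+X\le x\}.
\end{equation*}
It remains to show, for each integer $x\ge0$, that
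\begin{equation}\label{goal}
\Pr\{V'\le x,\ B'+X'>x\}\le\Pr\{V'\le x,\ B+X>x\}.
\end{equation}

\emph{Step 3: interpolation.} Write $T=T_{c-1}$ and $\tau(y)=\Pr\{T\le y\}$. Let $Q'$ be the weight of $\{V'\le x,B'=0\}$. By Lemma \ref{lem4}(b), $Q'\ge O'\tau(x)$. Unless limits are shown, sums over $r$ or $s$ now start at 1. For $t\in[0,1]$, put
\begin{gather*}
\tilde g=g+tb,\qquad \tilde k=k'+(1-t)b,\qquad \tilde O=O'+(1-t)\beta,\\
\tilde p=\Lambda/\tilde O,\qquad \tilde q=1-\tilde p,\qquad \nu=1/\tilde q,\qquad \tilde Q=Q'+(1-t)\sum\nolimits_rb(r)\tau(x-r).
\end{gather*}
Then $\tilde p$ moves from $p$ to $p'$, and $\tilde g+\tilde k=\Lambda\bar F$. Relations (\ref{open}), (\ref{tail}) and (\ref{gsub}) hold for $\tilde O$, $\tilde p$, $\tilde k$ and $\tilde g$. Consider
\begin{equation*}
\Omega(t)=\tilde q^{\,x+1}\Big\{\tilde Q+\sum\nolimits_r\tilde g(r)\nu^r\tau(x-r)\Big\}.
\end{equation*}
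Under the coupling, $\{B=r,B'=r\}$ has weight $g(r)$ and $\{B=0,B'=r\}$ has weight $b(r)$, for $r\ge1$. On both events $V'=r+T$. Hence $\Omega(1)$ and $\Omega(0)$ are $Z$ times the left and right sides of (\ref{goal}). We show that $\Omega$ is nonincreasing.

Let $D$ have distribution $b(r)/\beta$ on $r\ge1$, independently of $T$. Since $d\tilde p/dt=\tilde p\beta/\tilde O$,
\begin{equation*}
\frac{d\Omega}{dt}=\tilde q^{\,x+1}\frac{(\nu-1)\beta}{\tilde O}\Big\{I-(x+1)\tilde Q-\sum\nolimits_r\tilde g(r)\nu^r(x-r+1)\tau(x-r)\Big\},
\end{equation*}
where $I=\tilde O\,\E[(\nu^D-1)/(\nu-1);\,D+T\le x]$. Thus it suffices to prove
\begin{equation}\label{key}
I\le x\tilde Q+\sum\nolimits_r\tilde g(r)\nu^r(x-r)\tau(x-r).
\end{equation}

\emph{Step 4: proof of (\ref{key}).} Because $\nu-1=\tilde p\nu$,
\begin{equation*}
\frac{\nu^D-1}{\nu-1}=D+\tilde p\sum\nolimits_s\nu^s(D-s)^+ .
\end{equation*}
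By (\ref{tail}), $\Pr\{D>r\}\le\bar F(r)$, so $\E[(D-s)^+;D+T\le x]\le\sum_{r\ge s}\bar F(r)\tau(x-r)$. Using $\tilde p\tilde O\bar F=\tilde g+\tilde k$, we obtain $I\le I_1+I_2+I_3$, where
\begin{equation*}
I_1=\tilde O\,\E[D;D+T\le x],\qquad I_2=\sum_s\nu^s\sum_{r\ge s}\tilde g(r)\tau(x-r),\qquad I_3=\sum_s\nu^s\sum_{r\ge s}\tilde k(r)\tau(x-r).
\end{equation*}
Let $\eta(y)=\E[T;T\le y]$. Since $c\ge2$, the sum $T$ contains the term $S_1$.

First, (\ref{bdef}) and (\ref{LC}) give $b(i)f(j)\ge b(j)f(i)$ for $i<j$. Pairing $(i,j)$ with $(j,i)$ shows that $\E[S_1-D;\,D+S_1\le y]\ge0$ for all $y$. Conditioning on $T-S_1$ and using $S_1\le T$, we get $\E[D;D+T\le x]\le\E[T;D+T\le x]$. Hence
\begin{equation}\label{I1}
I_1\le O'\eta(x)+(1-t)\sum\nolimits_rb(r)\eta(x-r).
\end{equation}

Second, (\ref{NBU}) gives
\begin{equation*}
\E[S;S\le y]=\sum_{j=0}^{y-1}\big(\bar F(j)-\bar F(y)\big)\ge\sum_{j\ge0}\bar F(j)\Pr\{S\le y-j\}.
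\end{equation*}
Conditioning on $T-S_1$ again yields $\sum_{j\ge0}\bar F(j)\tau(y-j)\le\eta(y)$. Together with (\ref{gsub}), this gives
\begin{equation}\label{I2}
I_2\le\sum\nolimits_r\tilde g(r)\nu^r\eta(x-r).
\end{equation}

Third, condition on $T\le x$, and set $y=x-T$ and $H(s)=\sum_{r=s}^y\tilde k(r)$. By (\ref{open}),
\begin{equation*}
(\nu-1)\sum\nolimits_r\tilde k(r)\le\Lambda,\qquad \sum\nolimits_rk'(r)\le O'-\Lambda .
\end{equation*}
Writing $\nu H(1)=H(1)+(\nu-1)H(1)$, we find
\begin{equation*}
\nu H(1)\le O'+(1-t)\sum\nolimits_{r\le y}b(r).
\end{equation*}
By (\ref{tail}), we also have $(\nu-1)H(s+1)\le\Lambda\bar F(s)$. Thus, for $1\le s<y$,
\begin{equation*}
\nu^{s+1}H(s+1)-\nu^sH(s)=\nu^s\big[(\nu-1)H(s+1)-\tilde k(s)\big]\le\nu^s\tilde g(s).
\end{equation*}
It follows that $\nu^sH(s)\le O'+(1-t)\sum_{r\le y}b(r)+\sum_{r<s}\nu^r\tilde g(r)$ for $1\le s\le y$. Summing over $s$ and averaging over $T$,
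\begin{equation}\label{I3}
I_3\le O'\,\E(x-T)^++(1-t)\sum_rb(r)\E[x-T;T\le x-r]+\sum_r\tilde g(r)\nu^r\,\E(x-r-T)^+ .
\end{equation}

Now add (\ref{I1})--(\ref{I3}), using $\eta(y)+\E(y-T)^+=y\tau(y)$ and $\eta(x-r)+\E[x-T;T\le x-r]=x\tau(x-r)$. The result is
\begin{equation*}
I\le x\Big\{O'\tau(x)+(1-t)\sum\nolimits_rb(r)\tau(x-r)\Big\}+\sum\nolimits_r\tilde g(r)\nu^r(x-r)\tau(x-r).
\end{equation*}
The expression in braces is at most $\tilde Q$. This proves (\ref{key}), and with it the theorem.
\end{IEEEproof}

The two theorems give explicit boundaries, and they order the best designs available at each size.

\begin{Corollary}\label{cor1}
Assume $\E S^2<\infty$ and $\Pr\{S=1\}<1$, and let $\sigma=\E[S(S-1)]/2$.

(a) For $1<c<\infty$ and $\theta\in(0,1/m)$,
\begin{equation*}
\frac1\theta+\theta\sigma\ <\ \overline{\Delta}_c(\theta)\ <\ m+\frac{\theta\sigma}{1-m\theta}+\frac{(1-\theta)(1-m\theta)}{\theta\,\E(1-\theta)^S}.
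\end{equation*}

(b) For every set $\Theta\subset(0,1/m)$ and every real cost function $\kappa$, the value $\inf_{\theta\in\Theta}\{\overline{\Delta}_c(\theta)+\kappa(\theta)\}$ is nondecreasing in $c$. In particular, so is the infimum of the average AoI over all arrival probabilities.

(c) If $S$ is log-concave, (b) holds with $\overline{\Delta}_c(\theta)$ replaced by $\E\phi(\Delta_c(\theta))$, for every nondecreasing penalty $\phi$.
\end{Corollary}

\begin{IEEEproof}
The bounds in (a) are the known values $\overline{\Delta}_1(\theta)$ and $\overline{\Delta}_\infty(\theta)$ \cite{ZX1,TTM}, which also follow from (\ref{meanM}). For size 1, $V=B$, $\E V=\theta\sigma$ and $1/\lambda=1/\theta-m$. For size $\infty$, $B=0$, and the Pollaczek--Khinchine formula
\begin{equation}\label{PK}
\E z^V=\frac{(1-m\theta)(1-z)}{1-\theta+\theta\,\E z^S-z}
\end{equation}
gives $\E V=\theta\sigma/(1-m\theta)$ and $\E q^V=(1-m\theta)/a$. All the claims now follow from Theorems \ref{thm1} and \ref{thm2}.
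\end{IEEEproof}

Taking $w=1$ in Lemma \ref{lem3}(a) shows that $N'\st N$. By Little's law, the smaller system therefore also has no larger mean delay. Its cost is that the source must generate more packets.

\section{Numerical Results and Continuous AoI}\label{sec4}

We first take geometric service with $f(s)=2^{-s}$. By (\ref{hgf}) and (\ref{thr}), the state $(n,r)$ has weight $\lambda^n2^{-r}$ for $1\le n\le c$. Equation (\ref{meanM}) then gives the average AoI
\begin{equation}\label{geo}
2+\frac{2+1/\lambda+2\sum_{n=1}^c(2n-1)\lambda^n}{1+2\sum_{n=1}^c\lambda^n}.
\end{equation}
Table \ref{tab1} evaluates this formula. At the common arrival probability $p=1/4$, size 2 has average AoI $91/17$. This is below both $27/5$ for size 1 and $11/2$ for size $\infty$, so the two extreme sizes do not bound the average AoI at a common arrival rate. At the common throughput $\theta=1/4$, the values increase with the size, as Theorem \ref{thm1} requires.

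\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\caption{Average AoI of the $Ber/Geo/1/c$ system with mean service time 2}
\label{tab1}
\centering
\begin{tabular}{l|ccccc}
\hline
Size $c$ & 1 & 2 & 3 & 4 & $\infty$\\
\hline
Average AoI at $p=1/4$ & 5.400 & 5.353 & 5.415 & 5.460 & 5.500\\
Average AoI at $\theta=1/4$ & 4.500 & 5.134 & 5.355 & 5.442 & 5.500\\
Arrival probability $p_c(1/4)$ & 0.333 & 0.268 & 0.255 & 0.252 & 0.250\\
\hline
\end{tabular}
\end{table}

Next, we show that Theorem \ref{thm2} does not hold for all service distributions, and that Theorem \ref{thm1} does not extend to all increasing convex penalties. Let $S=7$ with probability $\varepsilon$ and $S=1$ otherwise, and let $\theta=1/2$.

For size $\infty$, equation (\ref{PK}) reads $\E z^V=(1-6\varepsilon)/(1-\varepsilon(z+\dots+z^6))$. Hence $\E(V-6)^+=O(\varepsilon^2)$ as $\varepsilon\to0$, and
\begin{equation*}
\E(\Delta_\infty-13)^+\le\E(X+S-13)^++\E(V-6)^+=2^{-13}\,\E2^S+O(\varepsilon^2).
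\end{equation*}
For size 1, we have $p'=1/(2-6\varepsilon)$ and $\Pr\{R=r\}=\varepsilon/2$ for $1\le r\le6$. Since $R+S\le13$,
\begin{equation*}
\E(\Delta_1-13)^+=\frac{(q')^{14}}{p'}\,\E(q')^{-S}\,\E(q')^{-R}=2^{-13}\,\E2^S\,(1-45\varepsilon)(1+3\varepsilon)(1+60\varepsilon)+O(\varepsilon^2).
\end{equation*}
The last three factors multiply to $1+18\varepsilon+O(\varepsilon^2)$. Thus, for small $\varepsilon>0$, size 1 is strictly worse than size $\infty$ for the penalty $(\Delta-13)^+$, although its average AoI is smaller.

Finally, shrinking the slots carries both orderings over to continuous time.

\begin{Corollary}\label{cor2}
Consider $M/G/1/c$ systems, $1\le c\le\infty$, with a common positive service time $S$ of finite mean $m$ and a common throughput $\theta\in(0,1/m)$. If $\E S^2<\infty$, the average AoI is nondecreasing in $c$. If $S$ is constant or has a log-concave density, the stationary AoI is stochastically nondecreasing in $c$.
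\end{Corollary}

\begin{IEEEproof}
Let $\alpha$ be the Poisson rate. Lemma \ref{lem1} holds in continuous time with $X$ exponential of rate $\alpha$. Take slots of length $\varepsilon$, service times $\lceil S/\varepsilon\rceil$, and $p/\varepsilon\to\alpha$.

For finite $c$, the number of arrivals during a service converges in law to a Poisson variable with mean $\alpha S$. So the transition matrix of the finite chain (\ref{Jchain}) converges to its continuous time analogue. The limit has a unique stationary law, and therefore the stationary laws converge, as does the throughput per unit time.

Given that the server is busy, the elapsed and residual service times are independent of $J$. They are distributed as the age and residual life of a stationary renewal process, and after scaling by $\varepsilon$ they converge in law. These variables and the arrivals during the elapsed time determine $(N,R)$. Hence the scaled AoI converges in law. If $\E S^2<\infty$, it also converges in mean, since it is bounded by $\varepsilon(R+T_c+X)$, which converges in law and in mean. For $c=\infty$, both convergences follow from (\ref{PK}).

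By (\ref{thr}) and Lemma \ref{lem3}(a), the limit of $\Lambda/\varepsilon$ for finite $c$ is $\alpha$ times a positive nondecreasing function of $\alpha$. It is thus strictly increasing, so $p_c(\theta\varepsilon)/\varepsilon$ converges to the Poisson rate that gives throughput $\theta$. If $S$ is constant or has a log-concave density, then $\lceil S/\varepsilon\rceil$ is log-concave, since marginals of log-concave functions are log-concave \cite{Prekopa}. Apply Theorems \ref{thm1} and \ref{thm2}, and let $\varepsilon\to0$.
\end{IEEEproof}

\section{Conclusion}\label{sec5}

In this paper, we ordered first-come first-served $Ber/G/1/c$ status updating systems by size at equal throughput. Apart from the trivial case of one-slot service, the average AoI increases strictly with the size whenever the service time has a finite second moment. For log-concave service, the whole AoI distribution is ordered. The central observation is that equal throughput fixes both the idle probability and the distribution of the residual service time. The harm caused by refusing packets can then be compared directly with the benefit of a faster source. The results concern one memoryless source. Whether the ordering of average AoI holds for several sources sharing the buffer, or for several servers, is left open.

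\end{document}
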